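# Learning while Racing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firms that do not discount race for the first success from a risky arm of unknown common quality. Exit is public, and each firm can secretly pay to search for conclusive news about the arm. Suppose that the news sought is positive, and that a lone firm would start experimenting and would search before quitting. Then, with any number of firms, no symmetric equilibrium has a deadline, and a good arm is abandoned less often than by a lone firm. Once rivals may be informed, exit times and private beliefs obey an explicit limit law, the same in all symmetric equilibria. Such equilibria exist if moves can be ordered within an instant and departing firms can make cheap-talk statements. Negative news fares differently. If it arrives no faster than success, and the prior justifies experimentation without search, total search by $N$ firms is $O(1/N)$ in every equilibrium. At the same priors, search for positive news that a lone firm would use stays bounded away from zero.

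*JEL classification.* C73, D83, O31

*Keywords.* Covert information acquisition, exponential bandits, exit games, survivor's curse.

## 1. Introduction

In exponential bandit models (Keller, Rady and Cripps, 2005), continued failure makes an experimenter pessimistic until he gives up. The same logic governs R&D races of uncertain feasibility (Choi, 1991; Malueg and Tsutsui, 1997). Damiano, Li and Suen (2017), henceforth DLS, let a single experimenter also buy information about the state. Search for positive news is a last ditch effort that ends at a fixed time. Search for negative news is insurance against wasted effort, and only this kind can keep an uninformed agent going forever.

DLS close by asking what happens when rivals have the same option. The obstacle they identify is that hidden search creates private information. A firm knows neither whether its rivals have found something nor how hard they have looked. The distribution of beliefs is thus an equilibrium object, and it changes with every exit. This paper analyzes that game, with the technology of DLS and any number of firms.

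With positive information, competition removes the deadline. If a lone firm would search before quitting, then in the bad state every symmetric equilibrium reaches a point at which the wait for the next exit is unbounded (Proposition 3). The cost threshold for this is exactly the single-agent one.

Although we do not know whether symmetric equilibrium is unique, its long-run behavior is (Proposition 2). With $n$ firms left, each of which may have news, planned exit times have an exponential tail with rate $n\lambda/(n-1)$, where $\lambda$ is the success rate. A firm that waits holds an asymptotically constant belief. It searches for a fixed length of time, possibly zero, just before its privately chosen exit time. We compute both the belief and the length. In the bad state the race resembles a bubble. While nobody quits, an outsider's belief tends to one, the firms' own beliefs stay interior, and their pooled belief tends to zero. A late exit is followed almost at once by all the others.

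These results are not vacuous. A symmetric equilibrium exists for any number of firms, provided that exits can be ordered within an instant and departing firms can make cheap-talk statements (Proposition 1).

We also compare the two information structures across all equilibria, symmetric or not. Suppose the prior justifies experimentation without search. Apart from one boundary case, a source of information survives intense competition if and only if it lowers the belief at which a lone firm quits (Propositions 3 and 4). Positive information passes this test whenever a lone firm uses it. Slow negative information fails it at every cost.

The closest work takes private information as given. Moscarini and Squintani (2010) and Awaya and Krishna (2021) study two-firm races with initial private signals. Murto and Välimäki (2011) study a many-player exit game without payoff externalities, in which good news comes as a by-product of staying. The ideas that a rival's persistence sustains one's own, and that exits come in waves, belong to these papers. Private bad news arises from experimentation itself in Akcigit and Liu (2016) and Guo and Roesler (2016). Bonatti and Hörner (2017) show that hidden actions can generate randomization and disagreement. Bai (2022) studies costly private learning before an irreversible choice with a first-mover advantage. Here, firms choose whether and when to acquire information while also learning from one another's exits.

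## 2. Model

There are $N\ge2$ risk-neutral firms that do not discount. The state is $\mathcal G$ or $\mathcal B$. An active firm pays a flow cost $c>0$. It succeeds at rate $\lambda$ in $\mathcal G$ and never in $\mathcal B$. The first success pays $\pi>c/\lambda$ to its owner and ends the game. Write
$$b=\lambda\pi-c,\qquad v=b/\lambda .$$

An active firm can also *search* at intensity $\delta\in[0,1]$, at flow cost $k\delta$ with $k>0$. Under *positive* information acquisition, news arrives at rate $\alpha\delta$ in $\mathcal G$ and never in $\mathcal B$. Under *negative* information acquisition the states are reversed. We study the two cases separately. Arrivals are independent given the state.

Search and news are private. Quitting is public and irreversible, and yields zero from then on. A firm with positive news stays and stops searching, and a firm with negative news quits at once. These choices are dominant and we build them in.

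To allow immediate reactions we divide play into stages, as in Murto and Välimäki (2013). At the start of a stage, each uninformed firm chooses a search path and a quitting *date*. A date is either $\infty$ or a pair $(t,q)$, ordered lexicographically, where $t$ is time and $q\in[0,1]$ orders moves within an instant. The stage ends when the first firm quits. Its date is observed and a new stage begins.

To dispose of ties, mixed strategies must give no single finite date positive probability, given the public history. This does not restrict quitting times, since $q$ can be randomized. A deviation to a definite date can be approximated by randomizing $q$ over a short interval, so we use such deviations freely.

A departing firm may make an unverifiable public statement. Statements are used only to prove existence. All other results also hold when they are forbidden.

Equilibrium means Nash equilibrium. It is *symmetric* if all firms use the same strategy and ignore the names of departed firms.

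We express beliefs as odds of $\mathcal G$ against $\mathcal B$, with prior odds $r_0\in(0,\infty)$. A strategy with payoffs $u_{\mathcal G},u_{\mathcal B}$ is valued at $ru_{\mathcal G}+u_{\mathcal B}$ when the odds are $r$. In these units, continuation values are aggregated by taking expectations in state $\mathcal B$.

## 3. Analysis

Let $V(r)$ be the value of a lone firm, and let $r_Q$ be the highest odds at which $V=0$. The function $V$ is nondecreasing and $v$-Lipschitz. Without search, the firm quits at $r_D=c/b$ and has value
$$V_D(r)=v(r-r_D)-\frac c\lambda\log\frac r{r_D}\qquad(r\ge r_D).$$
We use the following results of DLS (their Propositions 1, 2 and 5).

* **Positive information.** Let $k_P=\alpha cv/(\lambda\pi)$. If $k\ge k_P$, the unique optimal policy never searches and quits at $r_D$. If $k<k_P$, the firm searches before quitting,
$$r_Q=r_P:=\frac{c+k}{b+\alpha v-k}<r_D,$$
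and $V(r)=o(r-r_P)$ as $r\downarrow r_P$.
* **Negative information.** There are thresholds $0\le k_D<k_N$, with $k_D=0$ if $\alpha\le\lambda$. The firm searches at some beliefs if $k<k_N$. If $k<k_D$, then $r_Q<r_D$. If $k>k_D$, then $r_Q=r_D$ and $V=V_D$ just above $r_D$.

For $r_0\ge r_D$, define $T_0$ by $r_0e^{-N\lambda T_0}=r_D$.

**Lemma 1.** *Under either information structure, in any equilibrium:*

*(i) total continuation payoff is at most $V(r)$, where $r$ is the odds given the pooled information of all firms;*

*(ii) each firm's expected continuation payoff is nonnegative, and if $r_0\ge r_D$ its initial payoff is at least $V_D(r_0)/N$;*

*(iii) the probability in $\mathcal G$ that all firms quit is at most $r_Q/r_0$.*

*Proof.* (i) A lone firm can reproduce the industry. When $n$ firms are active, it experiments $n$ times as long and searches at their average intensity.

(ii) A firm can always quit. If it never searches and stays until $T_0$, it earns at least $\int_0^{T_0}(br_0e^{-N\lambda t}-c)\,dt=V_D(r_0)/N$.

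(iii) The last firm is alone, so it quits only at odds of at most $r_Q$. By Bayes' rule, $r_0\Pr_{\mathcal G}(\text{all quit})$ is the expectation in $\mathcal B$ of its odds when it quits. ∎

### 3.1. Positive information acquisition

Fix a symmetric equilibrium and a stage with $n\ge2$ firms. Measure time from the start of the stage, and put $\rho=n\lambda$.

The *type* of an uninformed firm is $y=e^{-\alpha x}$, where $x$ is its total past search. The likelihood of a public history factors across firms, so the initial situation is described by three objects.

* In $\mathcal B$, the active firms' types are independent with a common law $\mu$. Its support is bounded away from zero, because only finite time has passed.
* An active firm's failure to quit so far has likelihood ratio $z\ge1$.
* The prior, the absence of success and the conduct of departed firms together give odds $R$.

An uninformed firm of type $y$ thus has odds $Ryz^{n-1}$. In $\mathcal G$, a firm is informed with probability $\iota/z$, where $\iota=z-\int y\,d\mu$.

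A *plan* $p$ consists of an initial type $y_0$, a search path $\delta(\cdot)$, and a date $d$ with time coordinate $\tau$. Let $y(t)=y_0\exp(-\alpha\int_0^t\delta)$, and let $\nu$ be the law of a firm's plan in $\mathcal B$. Define
$$S(d)=\nu(d'>d),\qquad Z(d)=z-\int_{d'\le d}y'(\tau')\,d\nu(p').$$
We write $S(t)$ and $Z(t)$ for the values at $(t,1)$. The weights in $\mathcal G$ and $\mathcal B$ of the event that there is no success and no rival has quit by $t$ are
$$A(t)=Re^{-\rho t}Z(t)^{n-1},\qquad B(t)=S(t)^{n-1}.$$
An uninformed firm has odds $y(t)A(t)/B(t)$. Put $\Phi(t)=\int_t^\infty B$. After a departure at $d=(t,q)$, the new value of $\iota$ satisfies
$$\iota'S(d)=\iota+\int\big(y_0-y(t\wedge\tau)\big)\,d\nu. \tag{1}$$

The first rival to quit has plan $p'$ with weights
$$(n-1)S(d')^{n-2}\,d\nu\ \text{ in }\mathcal B,\qquad (n-1)Re^{-\rho\tau'}y'(\tau')Z(d')^{n-2}\,d\nu\ \text{ in }\mathcal G. \tag{2}$$
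Let $h$ denote its observed date and statement, and $t_h$ its time. Write $P(dh)$ and $\eta(h)P(dh)$ for the measures induced by (2). After $h$, an uninformed firm has odds $y(t_h)\eta(h)$. Note that
$$H(t):=\int_{t_h\ge t}\eta\,dP\le Re^{-\rho t}\big(Z(t-)^{n-1}-Z(\infty)^{n-1}\big)=o(e^{-\rho t}). \tag{3}$$

Let $w_h\in[0,v]$ be an informed firm's payoff after $h$. Its weighted payoff from date $d$ on is
$$W(d)=b\int_\tau^\infty A\,dt+\int_{h>d}w_h\eta\,dP.$$

Define an uninformed firm's *loss* as its shortfall relative to being told the state for free. Its least loss after $h$, at odds $r$, is
$$\Lambda_h(r)=\inf\,(r\ell_{\mathcal G}+\ell_{\mathcal B}),$$
where the infimum is over continuation strategies and $\ell_{\mathcal G},\ell_{\mathcal B}\ge0$ are their shortfalls in the two states. In $\mathcal G$, the firm forgoes at most $v$ and expects to spend at most $k/\alpha$ on search. It can also quit at once. Hence, with $K=v+k/\alpha$,
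$$\Lambda_h\text{ is nondecreasing and $K$-Lipschitz},\qquad 0\le\Lambda_h(r)\le w_hr. \tag{4}$$

The loss from a plan followed by optimal continuation is
$$L(p)=\int_0^\tau\big[cB+k\delta(B+yA)\big]dt+y(\tau)W(d)+\int_{h<d}\Lambda_h\big(y(t_h)\eta(h)\big)\,dP, \tag{5}$$
with $W(\infty)=0$. A plan is *optimal* if $y_0\in\operatorname{supp}\mu$ and it minimizes $L$ given $y_0$. In almost every stage, $\nu$-almost every plan is optimal. We consider only such stages.

**Lemma 2.** *Postponing quitting from $d$ to $d'\le\infty$, with no further search, changes the loss by*
$$\int_\tau^{\tau'}\big(cB-by(\tau)A\big)dt-\int_{d<h<d'}\big[w_hy(\tau)\eta-\Lambda_h(y(\tau)\eta)\big]dP.$$
*The bracket is nonnegative, and equals $V(y(\tau)\eta)$ when $n=2$.*

*Proof.* Subtract the two instances of (5) and use (4). When $n=2$, we have $w_h=v$ and $\Lambda_h(r)=vr-V(r)$. ∎

**Proposition 1.** *With positive information, the game of Section 2 has a symmetric equilibrium for every $N$ and all parameter values.*

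The proof is in the appendix. In the equilibrium constructed there, a deviating firm is never detected while it is active, so no threats are involved.

#### 3.1.1. The perpetual race

Call a stage *secretive* if $Z(\infty)>0$, so that in $\mathcal G$ a rival may never quit. Since
$$Z(\infty)=\iota+\int\big(y_0-y(\tau)1_{\{\tau<\infty\}}\big)d\nu,$$
this holds whenever a firm may already be informed or plans to search with positive probability.

The long run of such a stage is described by two numbers. If $k\ge k_P/n$, let $m_n=0$ and $r_n=r_D$. If $k<k_P/n$, let $m_n>0$ and $r_n$ solve
$$r_n=\frac{(c+k)e^{\alpha m_n}}{b+\alpha v/n-k},\qquad \alpha(c+k)e^{-n\lambda m_n}=k\big(\alpha+n\lambda(1+r_n)\big). \tag{6}$$

**Proposition 2.** *With positive information, in any symmetric equilibrium, almost every secretive stage with $n\ge2$ firms has the following properties.*

*(i) Planned quitting times are finite but unbounded, and $S(t)e^{n\lambda t/(n-1)}$ has a finite positive limit.*

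*(ii) Fix $u\ge0$. The odds at time $\tau-u$ of an uninformed firm that plans to quit at $\tau$ converge to*
$$r_ne^{-\alpha(m_n-u)^+}$$
*as $\tau\to\infty$, uniformly over optimal plans with finite $\tau$.*

*(iii) While nobody quits or succeeds, an outsider's odds are asymptotic to a positive multiple of $e^{n\lambda t/(n-1)}$. If no firm has news, the active firms' pooled odds are at most $Re^{-n\lambda t}$.*

*(iv) Given $\mathcal B$ and no departure by $t$, the expected time for which a firm stays after the next departure is $O(e^{-n\lambda t/(n-1)})$.*

The proof compares two options: waiting indefinitely for a rival to quit, and searching for a time $m$ and then quitting. Late in the stage, the second option entails a loss in $\mathcal G$ proportional to
$$\ell(m)=k\int_0^me^{-(\alpha+\rho)u}du+\frac vn e^{-(\alpha+\rho)m}.$$
The next lemma is proved in the appendix.

**Lemma 3.** *The function $F(m)=\dfrac{(c+k)e^{-\rho m}-k}{\rho\,\ell(m)}$ has the unique maximizer $m_n$ on $[0,\infty)$, and $F(m_n)=r_n$.*

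*Proof of Proposition 2.* Let $a=RZ(\infty)^{n-1}>0$. Then $A(t)\ge ae^{-\rho t}$ and $W(d)\ge(v/n)ae^{-\rho\tau}$. By (3), the ratio of the two sides tends to one in both cases.

*Step 1: there is no deadline.* By Lemma 2 with $d'=\infty$, an optimal plan with finite $\tau$ satisfies
$$c\Phi(\tau)\ge by(\tau)\int_\tau^\infty A\,dt.$$
Suppose the essential supremum $T$ of $\tau$ is finite, and take optimal plans with $\tau\to T$. The left side tends to zero and the right side does not, a contradiction.

*Step 2: never quitting first is optimal for some type.* Any sequence of optimal plans with $\tau\to\infty$, allowing $\tau=\infty$, has a subsequence along which $y(\cdot)$ converges locally uniformly and $\delta$ converges weak\*. The part of (5) incurred before any fixed time converges, and the rest is nonnegative. The least loss is finite and Lipschitz in $y_0$. So the limit, with $d=\infty$, is optimal.

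Its loss is finite, so $\Phi(0)<\infty$. Thus $\nu(\tau=\infty)=0$, and the finite quitting times are unbounded.

*Step 3: a necessary condition.* Take an optimal plan and a time $s<\tau$. Compare it with the plan that agrees with it until $s$ and afterwards neither searches nor quits. By (4), this change raises the last term of (5) by at most
$$K\int_{t_h>s}\big(y(s)-y(t_h\wedge\tau)\big)\eta\,dP+Ky(\tau)H(\tau)\le K\alpha\int_s^\tau\delta yH\,dt+Ky(\tau)H(\tau).$$
By (3), for each $\varepsilon\in(0,1)$ there is therefore $s_\varepsilon$ such that every optimal plan with $\tau>s\ge s_\varepsilon$ satisfies
$$c\Phi(\tau)\ge k\int_s^\tau\delta B\,dt+(1-\varepsilon)a\left[k\int_s^\tau\delta ye^{-\rho t}dt+\frac vn y(\tau)e^{-\rho\tau}\right]. \tag{7}$$
The continuation game no longer appears.

When $\tau=\infty$, (7) rules out search after $s_{1/2}$. By Step 2, the optimal plans with $\tau=\infty$ form a nonempty compact set, so $y(\infty)$ attains a minimum $y_*>0$ on it. Step 2 also shows that, for each fixed $s$,
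$$\liminf y(s)\ge y_*\quad\text{along optimal plans with }\tau\to\infty. \tag{8}$$

Define
$$\varphi(t)=e^{\rho t}\Phi(t),\qquad \varphi^*=\frac{ay_*}{\rho r_n},\qquad M(x,m)=\frac{e^{\rho m}\big(kx+ay_*\ell(m)\big)}{c+k}.$$
The sign of $M(x,m)-x$ is that of $ay_*-\rho xF(m)$. By Lemma 3, for $x\ge0$,
$$M(x,m_n)\ge x\ \Rightarrow\ x\le\varphi^*,\qquad M(x,m)\le x\ \Rightarrow\ x\ge\varphi^*. \tag{9}$$
Moreover $M(\varphi^*,m)\ge\varphi^*$, with equality only at $m_n$.

*Step 4: upper bound.* Take the plan that attains $y_*$, and a large $s$. Its loss after $s$ is at least $c\Phi(s)$. Searching on $[s,s+m]$ and then quitting would instead lose
$$(c+k)\big(\Phi(s)-\Phi(s+m)\big)+ay_*e^{-\rho s}\big(\ell(m)+o(1)\big).$$
Hence $\varphi(s+m)\le M(\varphi(s),m)+o(1)$ for each fixed $m$. Taking $m=0$ shows that $\varphi$ is bounded. Taking $m=m_n$ and using (9) gives $\limsup\varphi\le\varphi^*$.

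*Step 5: lower bound.* In (7), let $\tau$ be finite and put $m=\int_s^\tau\delta$. The first $u$ units of this search are completed by time $\tau-m+u$. So the bracket in (7) is at least $y(s)e^{-\rho(\tau-m)}\ell(m)$. Since $B$ is nonincreasing,
$$\int_s^\tau\delta B\,dt\ge\Phi(\tau-m)-\Phi(\tau)+J,\qquad J:=\int_s^{\tau-m}\delta(t)\big(B(t)-B(\tau-m)\big)dt\ge0.$$
Therefore
$$(c+k)\varphi(\tau)\ge ke^{\rho\tau}J+e^{\rho m}\big[k\varphi(\tau-m)+(1-\varepsilon)ay(s)\ell(m)\big]. \tag{10}$$

Take any sequence of optimal plans with finite $\tau\to\infty$. By (8), we can let $\varepsilon\to0$ so slowly that, with $s=s_\varepsilon$, we have $\tau-s\to\infty$ and $\liminf y(s)\ge y_*$. Since $\varphi$ is bounded and $e^{\rho m}\ell(m)\to\infty$ as $m\to\infty$, (10) keeps $m$ bounded. With $\underline\varphi=\liminf_{t\to\infty}\varphi(t)$, it follows that along the sequence
$$\liminf\varphi(\tau)\ge\psi:=\min_{m\ge0}M(\underline\varphi,m).$$

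Thus, for any $\psi'\in(0,\psi)$, we have $\Phi(t)\ge\psi'e^{-\rho t}$ at all large $t$ in the support of the quitting time. That support is unbounded. On each gap in it, $\Phi$ is linear while $\psi'e^{-\rho t}$ is convex, so the inequality extends across the gap. Hence $\underline\varphi\ge\psi$, and (9) gives $\underline\varphi\ge\varphi^*$.

*Step 6: conclusions.* We have shown that $\varphi(t)\to\varphi^*$. For $\Delta>0$,
$$\Phi(t)-\Phi(t+\Delta)\le\Delta B(t)\le\Phi(t-\Delta)-\Phi(t).$$
Letting $t\to\infty$ and then $\Delta\to0$ gives $e^{\rho t}B(t)\to\rho\varphi^*$. This proves (i), and shows that $y_*A(t)/B(t)\to r_n$.

For (ii), return to (10) and pass to a subsequence along which $m$ and $y(s)$ converge. Since $M(\varphi^*,m)\ge\varphi^*$ with equality only at $m_n$, we must have
$$m\to m_n,\qquad y(s)\to y_*,\qquad e^{\rho\tau}J\to0.$$
For each $\Delta>0$, the quantity $e^{\rho\tau}\big(B(\tau-m-\Delta)-B(\tau-m)\big)$ has a positive limit. So search during $[s,\tau-m-\Delta]$ tends to zero. Total search after $s$ is $m$ and intensity is at most one, so $y(\tau-u)\to y_*e^{-\alpha(m_n-u)^+}$. The sequence was arbitrary, which proves (ii).

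For (iii), the outsider's odds are $Re^{-\rho t}(Z/S)^n$, and the pooled odds are $Re^{-\rho t}\prod_iy_i(t)$.

For (iv), a survivor's expected cost in $\mathcal B$ after $h$ is at most $\Lambda_h(y\eta)\le v\eta(h)$. In $\mathcal B$ its plan is independent of its rivals' plans. So the expected time in question is at most $vH(t)/(cB(t))$. By (3) and $Z(t-)-Z(\infty)\le S(t-)$, this is $O(S(t-))$. ∎

Parts (i) and (ii) identify the limiting distribution of private beliefs. Given $\mathcal B$ and no departure by $t$, a firm's odds converge in law to
$$r_ne^{-\alpha(m_n-U)^+},$$
where $U$ is exponential with rate $n\lambda/(n-1)$. This law depends neither on the prior nor on earlier stages. When $k<k_P/n$ it is nondegenerate, so the firms cannot all follow the same search path.

For example, let $\lambda=\alpha=c=1$, $\pi=3$ and $k=0.1$. A lone firm quits at probability $0.22$. Late in a two-firm race, a firm waits at probability about $0.38$, searches for about $0.48$ units of time, and quits at probability $0.275$.

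#### 3.1.2. When the race is perpetual

Firms could avoid this outcome if all of them free-rode, leaving any search to the last survivor. Symmetric firms cannot do so.

**Proposition 3.** *In the positive information model, for every $N\ge2$:*

*(i) If $k\ge k_P$, then in every equilibrium nobody searches, and the arm is abandoned as soon as the odds are at most $r_D$.*

*(ii) If $k<k_P$ and $r_0>r_P$, then in every symmetric equilibrium, with probability one in $\mathcal B$, play reaches a two-firm stage and that stage is secretive. The probability of abandoning a good arm is strictly below $r_P/r_0$, its value for a lone firm.*

*Proof.* (i) By Lemma 1, total payoff equals $V(r_0)$. So the industry reproduces the lone firm's unique optimal policy.

(ii) Expected costs in $\mathcal B$ are finite, so all firms eventually quit, one at a time. By (1), a stage has $\iota=0$ only if nobody has yet searched. In that case all firms have odds $R$.

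We first show by induction that almost every stage with $\iota=0$ has $R>r_P$. This holds initially. Take such a stage with $n\ge2$, and define $T$ by $r(T)=r_P$, where $r(t)=Re^{-\rho t}$. If search before $T$ has positive probability, then $\iota'=0$ requires a departure at some $t<T$, in which case $R'=r(t)>r_P$.

If there is no search before $T$, we claim that $\tau<T$ almost surely, which completes the induction. Otherwise, condition on no departure by $t$ and let $t\uparrow T$. With probability tending to one, nobody departs before $T$. Until the next departure or $T$, each firm's flow payoff $br-c$ is negative and bounded away from zero, because $r_P<r_D$. Total payoff from then on is at most $V(r(t))=o(T-t)$. So total continuation payoff is negative, contrary to Lemma 1.

Now suppose a two-firm stage is not secretive. Then $\iota=0$ and nobody searches. By the above, $R>r_P$ and $\tau<T$ almost surely. Also $A=rB$ and $\eta(h)=r(t_h)$.

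The quitting time has no atom. If it had one at $t<T$, almost every plan in the atom would be followed within the same instant by a positive mass of rival departures. Since $V(r(t))>0$, a short postponement would be profitable by Lemma 2.

Let $\bar T\in(0,T]$ be the top of the support, and take optimal plans without search such that $\tau<\bar T$ and $\tau\to\bar T$. Adding search on $[\tau-\Delta,\tau]$ changes (5) by at most
$$\Delta\big[k(A(\tau)+B(\tau))-\alpha W(d)\big]+o(\Delta).$$
So the bracket is nonnegative. The rival surely leaves by $\bar T$, so $W(d)\ge A(\tau)ve^{-2\lambda(\bar T-\tau)}$. In the limit,
$$r(\bar T)(\alpha v-k)\le k.$$
But $r_P(\alpha v-k)-k=c-br_P>0$ and $r(\bar T)\ge r_P$, a contradiction.

Finally, in a two-firm stage an uninformed survivor's odds after $h$ are at most $Re^{-2\lambda t_h}$. By Proposition 2(i), they are strictly below $r_P$ with positive probability, and the survivor then quits at once. So the bound in Lemma 1(iii) is strict. A lone firm attains that bound, since it quits exactly at $r_P$. ∎

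By (1), once a stage has $\iota>0$, so does every later one. Proposition 2 then applies after each exit for as long as two firms remain.

### 3.2. Negative information acquisition

Negative news leads to exit, so it cannot stay hidden. Its private value comes from saving the finder's own future costs. In a crowded race, few firms can expect these costs to be large. This gives the following comparison, which does not require symmetry.

**Proposition 4.** *Let $r_0>r_D$, and hold all parameters other than $N$ fixed.*

*(i) With negative information and $k>k_D$, there is a constant $C$ such that expected total search is at most $C/N$ in every equilibrium. For large $N$, there is an equilibrium without search. If $\alpha\le\lambda$, this covers every $k>0$.*

*(ii) With positive information and $k<k_P$, or negative information and $k<k_D$, expected total search is bounded away from zero over all $N$ and all equilibria.*

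*Proof.* (i) Before the first departure, an uninformed firm has odds of at least $r_0e^{-N\lambda t}$. If $t<T_0$, staying until $T_0$ without search is strictly better than quitting. So nobody quits before $T_0$ in $\mathcal G$. A departure before $T_0$ therefore reveals $\mathcal B$, and everyone follows at once.

Take a pure best reply of firm $i$. Let $x_i\le T_0$ be its planned search before $T_0$, absent news and departures. Let $\ell_i$ be its expected total cost in $\mathcal B$. Suppose it omits this search and otherwise acts as if the search had found nothing.

In $\mathcal G$, this saves at least $kx_ie^{-N\lambda T_0}$. In $\mathcal B$, its cost becomes at most $e^{\alpha x_i}\ell_i$, because the omitted search would have found nothing with probability at least $e^{-\alpha x_i}$. Thus
$$kr_Dx_i\le(e^{\alpha x_i}-1)\ell_i\le\alpha e^{\alpha T_0}x_i\ell_i .$$
Either $x_i=0$ or $\ell_i\ge kr_De^{-\alpha T_0}/\alpha$. In both cases, $x_i\le T_0\alpha e^{\alpha T_0}\ell_i/(kr_D)$. Total payoff is nonnegative, so $\sum_i\mathbb E\ell_i\le r_0v$. Hence
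$$\bar x:=\sum_i\mathbb Ex_i\le\frac{\alpha e^{\alpha T_0}r_0v}{kr_D}\,T_0=O(1/N).$$

It remains to bound search after $T_0$. Let $r$ be the pooled odds at $T_0$. They equal zero after news and are at least $r_D$ otherwise. Also $\mathbb E_{\mathcal B}r=r_0e^{-N\lambda T_0}=r_D$. Therefore
$$\mathbb E_{\mathcal B}(r-r_D)^+=r_D\Pr\nolimits_{\mathcal B}(\text{news by }T_0)\le r_D\alpha\bar x.$$

Fix $k'\in(k_D,k)$. A lone firm with search cost $k'$ has value at most $v(r-r_D)^+$. Let $X_1$ be total search after $T_0$. At cost $k$, the industry's continuation payoff is nonnegative. At cost $k'$, the same conduct earns an additional $k-k'$ per unit of search, and a lone firm could reproduce it. So
$$(k-k')\big(r_0\mathbb E_{\mathcal G}X_1+\mathbb E_{\mathcal B}X_1\big)\le vr_D\alpha\bar x=O(1/N).$$

For the existence claim, let all firms refrain from search and quit at $T_0$, or at once after any departure. A deviator gains nothing by quitting early without news. If it searches $x\le T_0$ before $T_0$, it pays at least $kr_Dx$. It saves at most $cT_0\alpha x$ before $T_0$, and earns at most $V(r_De^{\alpha x})=o(x)$ afterwards. This is unprofitable when $T_0$ is small.

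(ii) In both cases $r_Q<r_D$. Let $Y$ be the total time spent in the race by all firms, and $X$ their total search. Put $\omega=r_0\Pr_{\mathcal G}(\text{all quit})$, so that $\omega\le r_Q$.

A complete history without news or success has likelihood ratio $e^{-\lambda Y-\alpha X}$ under positive information and $e^{-\lambda Y+\alpha X}$ under negative information. In the latter case, $\Pr_{\mathcal B}(\text{news})\le\alpha\mathbb E_{\mathcal B}X$. In either case, Jensen's inequality gives
$$\omega\ge u-r_0\alpha\mathbb E_{\mathcal B}X,\qquad u:=r_0e^{-\lambda\mathbb E_{\mathcal B}Y}.$$

Total payoff is at most $v(r_0-\omega)-c\,\mathbb E_{\mathcal B}Y$ and at least $V_D(r_0)$. With $g(u)=v(r_0-u)-(c/\lambda)\log(r_0/u)$, we obtain
$$g(r_D)\le g(u)+vr_0\alpha\mathbb E_{\mathcal B}X,\qquad u\le r_Q+r_0\alpha\mathbb E_{\mathcal B}X.$$
The function $g$ is strictly increasing on $(0,r_D]$, and $r_Q<r_D$. These inequalities therefore bound $\mathbb E_{\mathcal B}X$ away from zero, independently of $N$. ∎

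DLS show, in their Proposition 3, that a lone firm finds negative information more useful than positive information ($k_N>k_P$) when experimentation is sufficiently efficient. For $\alpha\le\lambda$, a crowded race overturns this ranking. Positive search persists at every cost below $k_P$, while negative search vanishes at every cost.

## 4. Discussion

For a lone firm, a stationary belief is sustained by its own search for bad news. In a race, it is sustained by the suspicion that others have good news. A rival's exit then serves as negative information, and the exit rate adjusts until the absence of exits offsets the absence of success. The limit can be computed without solving for equilibrium because late exits are negligible in the good state. This is why the continuation game drops out of (7).

Several questions remain open. We have not shown that symmetric equilibrium is unique, or that it exists without statements and ordering within an instant. Proposition 2 does not cover asymmetric equilibria. For negative information, we prove existence only for large $N$ and $k>k_D$, and we do not treat $k=k_D$. Finally, if firms could use both kinds of search, a waiting firm might seek bad news of its own, and the limit law could change.

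## Appendix

*Proof of Lemma 3.* We have $F(0)=r_D$, and $F(m)<0$ for large $m$. So $F$ attains a maximum $\hat r\ge r_D$. For $r>0$, let
$$f_r(m)=(c+k)e^{-\rho m}-k-\rho r\ell(m).$$
This has the sign of $F(m)-r$, and
$$f_r'(m)=\rho e^{-\rho m}\big[re^{-\alpha m}(b+\alpha v/n-k)-(c+k)\big].$$
The bracket is always negative or strictly decreasing. So $f_{\hat r}$, and hence $F$, has a unique maximizer.

Now $f_{r_D}(0)=0$, and $f_{r_D}'(0)\le0$ exactly when $k\ge k_P/n$. In that case the maximizer is zero. Otherwise it is interior, and the conditions $f'_{\hat r}=f_{\hat r}=0$ rearrange to (6). That system has at most one solution, because its first equation makes $r_n$ increasing in $m_n$ and its second makes it decreasing. ∎

*Proof of Proposition 1.* We use induction on the number of firms. Statements supply public randomization over continuation equilibria, a device familiar from Simon and Zame (1990) and Harris, Reny and Robson (1995). The coordinate $q$ accommodates instantaneous exits of the kind found by Bulow and Klemperer (1999).

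Let $\mathcal C$ be the set of pairs $\xi=(w,\Lambda)$ that satisfy (4) with $w\in[0,v]$. It is compact under locally uniform convergence. A *situation* is a triple $\sigma=(R,z,\mu)$ with $R>0$, $z\ge1$ and $\mu$ a law on $(0,1]$. Laws carry the weak topology.

The induction hypothesis for $n$ has two parts.

* There is a correspondence $\mathcal E_n$ from situations to $\mathcal C$, with nonempty values and closed graph.
* To each $(\sigma,\xi)$ in its graph is measurably attached a symmetric equilibrium of the $n$-firm game starting at $\sigma$. In it, an informed firm earns $w$, and the least loss at odds $r$ is $\Lambda(r)$.

For $n=1$, take $w=v$ and $\Lambda(r)=vr-V(r)$. Assume the hypothesis for $n-1$.

*Schedules.* A *clock* is a nondecreasing 1-Lipschitz function $\theta$ on $[0,\infty)$ with $\theta(0)=0$ and $\theta(s)\ge s-1$. It assigns to each *position* $s$ the date $(\theta(s),s-\theta(s))$, which is strictly increasing in $s$. Position $\infty$ means never quitting.

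A *schedule* at $\sigma$ is a clock together with a law $\nu$ of $(p,\xi)$, where $p=(y_0,x,s)$. Here $y_0$ has law $\mu$. The cumulative search path $x$ is nondecreasing and 1-Lipschitz, with $x(0)=0$. The position $s\in[0,\infty]$ has no finite atom, and $\xi\in\mathcal C$. Clocks and paths form compact sets under locally uniform convergence.

A firm that quits at position $s$, at time $t=\theta(s)$, announces $y(t)$ and $\xi$. When $S(s)>0$, which holds at almost every finite position, the next situation is
$$\sigma'(p)=\Big(Re^{-\rho t}y(t),\ \frac{Z(s)}{S(s)},\ \text{the law of }y'(t)\text{ under }\nu(\cdot\mid s'>s)\Big).$$
Define $L$ by (2) and (5), with $(w_h,\Lambda_h)$ equal to the announced $\xi$. For any $y_0\ge0$, let $L^*(y_0)$ be its infimum. A date that is not on the clock gives the same loss as some position with the same time, so it suffices to consider positions.

A schedule is *balanced* if:

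(a) almost surely, $s=\infty$ or $\xi\in\mathcal E_{n-1}(\sigma'(p))$;

(b) almost surely, $L(p)=L^*(y_0)$;

(c) the distribution function of $s$ is 1-Lipschitz on $[0,\infty)$.

A balanced schedule yields a symmetric equilibrium. Each uninformed firm draws from $\nu$ conditional on its type and announces truthfully if it quits. The survivors then play the equilibrium attached to $(\sigma',\xi)$. Plans are optimal by (b), continuations are optimal by (a), and a departing firm is indifferent among statements. Play after an unexpected date or statement can be specified arbitrarily, since the deviator has left.

With $A_0=Rz^{n-1}$, let $\mathcal E_n(\sigma)$ consist of the pairs
$$\big(W(0)/A_0,\ r\mapsto L^*(r/A_0)\big)$$
generated by balanced schedules. These lie in $\mathcal C$ by the argument for (4).

*Continuity.* Let situations and schedules converge, $(\sigma_j,\theta_j,\nu_j)\to(\sigma,\theta,\nu)$, and let $p_j\to p$. Since $\nu$ has no finite atom in positions, $S_j$ and $Z_j$ converge locally uniformly in position. Thus $\sigma_j'(p_j)\to\sigma'(p)$ whenever $s<\infty$ and $S(s)>0$.

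The functions $A_j$ and $B_j$ converge at all times except the countably many at which $\theta$ pauses. We have $B_j\le1$ and $A_j\le Ce^{-\rho t}$, and search intensities converge weak\*. So the time integrals in $W$ converge, as do those in (5) over bounded intervals.

Use (2) to write the integrals over departures as integrals against $\nu_j$. By (4), their integrands are bounded by a constant times $e^{-\rho s'}$. They converge along convergent sequences of arguments, except where the limiting $s'$ is finite and either $s'=s$ or $S(s')=0$. This exceptional set is $\nu$-null, so these integrals converge too.

It follows that $W_j(0)\to W(0)$, and that $L_j(p_j)\to L(p)$ if $s<\infty$. If $s=\infty$, truncating the nonnegative terms of (5) gives $\liminf L_j(p_j)\ge L(p)$.

Quitting at a late position $s$ loses at most $y_0W(s)$ more than never quitting, and $W(s)\to0$. So $L^*$ is also the infimum over finite positions. Together with compactness, these facts show that $L^*$ is attained and is jointly continuous in the type, the situation and the schedule. Hence $L-L^*$ is jointly lower semicontinuous.

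By Skorokhod's representation theorem, (a) and (b) therefore pass to limits. Condition (c) also passes to limits, and ensures that no finite atom appears. Balanced schedules at a convergent sequence of situations thus have a subsequence converging to a balanced schedule. So $\mathcal E_n$ has closed graph. The balanced schedules generating $(\sigma,\xi)$ form a compact-valued upper hemicontinuous correspondence, which has a Borel selection. This provides the measurable attachment.

*Nonemptiness.* Fix $\sigma$, an integer $j\ge2$, and the clock $\theta(s)=s$. Let $\mathcal N_j$ be the set of laws with type marginal $\mu$, density of $s$ at most $j$ on $[0,\infty)$, and mass at least $1/j$ on $s=\infty$. This set is convex and compact. On it $S\ge1/j$, so $\sigma'$ is defined at every finite position.

For $\nu\in\mathcal N_j$, compute $\sigma'$ and $L$ from $\nu$. Let $\Psi(\nu)$ be the set of laws in $\mathcal N_j$ under which (a) holds and
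$$\Pr\big(L(p)\le L^*(y_0)+c/j\big)\ge1-1/j. \tag{11}$$
The correspondence $\Psi$ has convex values, and it has closed graph by the continuity results above.

To construct an element of $\Psi(\nu)$, select a loss-minimizing plan measurably for each type. Postpone its quitting, without further search, by an independent time uniform on $[0,1/j]$. By Lemma 2, this costs at most $c/j$. With probability $1/j$, replace the position by $\infty$. Finally, attach a Borel selection from $\mathcal E_{n-1}(\sigma'(p))$ at finite positions, and any $\xi$ otherwise.

By the Kakutani–Fan–Glicksberg theorem, $\Psi$ has a fixed point $\nu_j$. Let $\Gamma_j$ be its distribution function of quitting times. Relabel time $t$ as position $t+\Gamma_j(t)$, and let $\theta_j$ be the inverse of this map. Then $\theta_j$ is a clock, and positions have distribution function $s-\theta_j(s)$, so (c) holds. Losses and next situations are unchanged, so (a) and (11) still hold.

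As $j\to\infty$, a subsequence of these schedules converges, and the limit is balanced. This completes the induction. The proposition follows by taking $n=N$, $R=r_0$, $z=1$ and $\mu$ concentrated at $1$. ∎

## References

Akcigit, U., and Liu, Q. "The role of information in innovation and competition," *Journal of the European Economic Association* 14 (2016): 828–870.

Awaya, Y., and Krishna, V. "Startups and upstarts: disadvantageous information in R&D," *Journal of Political Economy* 129 (2021): 534–569.

Bai, G. "Private information acquisition and preemption: a strategic Wald problem," arXiv:2207.02898, 2022.

Bonatti, A., and Hörner, J. "Learning to disagree in a game of experimentation," *Journal of Economic Theory* 169 (2017): 234–269.

Bulow, J., and Klemperer, P. "The generalized war of attrition," *American Economic Review* 89 (1999): 175–189.

Choi, J. P. "Dynamic R&D competition under 'hazard rate' uncertainty," *RAND Journal of Economics* 22 (1991): 596–610.

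Damiano, E., Li, H., and Suen, W. "Learning while experimenting," working paper, February 4, 2017. Published in *Economic Journal* 130 (2020): 65–92. Proposition numbers refer to the working paper.

Guo, Y., and Roesler, A. K. "Private learning and exit decisions in collaboration," Northwestern University working paper, 2016.

Harris, C., Reny, P., and Robson, A. "The existence of subgame-perfect equilibrium in continuous games with almost perfect information: a case for public randomization," *Econometrica* 63 (1995): 507–544.

Keller, G., Rady, S., and Cripps, M. "Strategic experimentation with exponential bandits," *Econometrica* 73 (2005): 39–68.

Malueg, D., and Tsutsui, S. "Dynamic R&D competition with learning," *RAND Journal of Economics* 28 (1997): 751–772.

Moscarini, G., and Squintani, F. "Competitive experimentation with private information: the survivor's curse," *Journal of Economic Theory* 145 (2010): 639–660.

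Murto, P., and Välimäki, J. "Learning and information aggregation in an exit game," *Review of Economic Studies* 78 (2011): 1426–1461.

Murto, P., and Välimäki, J. "Delay and information aggregation in stopping games with private information," *Journal of Economic Theory* 148 (2013): 2404–2435.

Simon, L., and Zame, W. "Discontinuous games and endogenous sharing rules," *Econometrica* 58 (1990): 861–872.
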